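\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Argmin}{\operatorname*{Argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Sharp Iteration Complexity of the Unmodified Multi-Block ADMM for
Separable Nonconvex Problems with a Smooth Last Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM), with exact
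subproblems and no proximal terms, for minimizing
$\sum_{i=1}^p f_i(x_i)+h(\sum_{i=1}^pA_ix_i)$. The $f_i$ are arbitrary proper
closed functions, the $A_i$ are injective, $h$ has a Lipschitz gradient, and
all functions are bounded below. The dual step-size lies in $(0,2)$, and the
penalty parameter exceeds an explicit threshold that does not involve the
$f_i$. We show that if the initial level set is bounded, then a
forward-backward stationarity residual falls below $\eps$ within
$O(\eps^{-4})$ iterations. The exponent $4$ is optimal as soon as some block
is updated between two nonconvex blocks. This holds in a fixed dimension, with
$h=\frac12\|\cdot\|^2$ and uniquely solvable subproblems. If there is one
nonconvex block, or two consecutive ones, the optimal exponent is $2$. A
random update order gives the exponent $2$ in expectation for any number of
nonconvex blocks. Finally, for the cyclic order, all cluster points of bounded
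sequences are guaranteed to be stationary exactly when at most two blocks are
allowed to be nonconvex. No prox-regularity, semialgebraicity or
Kurdyka-{\L}ojasiewicz property is assumed.
\end{abstract}

\section{Introduction}

This paper is concerned with problems of the form
\begin{equation}\label{model}
\min_{x=(x_1,\dots,x_p)}\ F(x):=\sum_{i=1}^pf_i(x_i)+h(Ax),\qquad
Ax:=\sum_{i=1}^pA_ix_i,
\end{equation}
where
\begin{itemize}
\item each $f_i:\R^{n_i}\to\R\cup\{\infty\}$ is proper, closed and bounded
below, and is otherwise \emph{arbitrary};
\item each $A_i:\R^{n_i}\to\R^m$ is linear and injective;
\item $h:\R^m\to\R$ is bounded below and has a Lipschitz continuous gradient.
\end{itemize}
Our starting point is the background/foreground extraction model of Yang, Pong
and Chen \cite{YPC},
\begin{equation}\label{ypc}
\min_{L,S}\ \Psi(L)+\Phi(S)+\tfrac12\big\|X-\mathcal A[\mathcal B(L)+\mathcal C(S)]\big\|_F^2 ,
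\end{equation}
which is \eqref{model} with $p=2$. Here $X$ is a video, $\Psi$ promotes a low
rank background $L$, and $\Phi$ promotes a sparse foreground $S$. In
\cite{YPC} the function $\Phi$ may be nonconvex, but $\Psi$ must be convex.
The most direct way to describe low rank and sparsity is by a rank constraint
and a cardinality constraint, and then both functions are nonconvex.
Decompositions into more components lead to $p\ge3$.

A common way to solve \eqref{model} is to introduce $z=Ax$ and apply the
alternating direction method of multipliers (ADMM) to the blocks
$x_1,\dots,x_p,z$. With more than two blocks, the ADMM may diverge even on
convex problems \cite{CHYY}. Positive results are available when the last
block is smooth and the penalty parameter is large. The case $p=1$ is treated
in \cite{LP,TP}. Hong, Luo and Razaviyayn \cite{HLR} allow several $f_i$, each
convex or smooth. For \eqref{ypc}, it is shown in \cite{YPC} that cluster
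points are stationary for all dual step-sizes below the golden ratio, and the
case of a nonconvex $\Psi$ is proposed there for future study. Wang, Yin and
Zeng \cite{WYZ} allow the first function to be merely closed if all the others
are \emph{restricted prox-regular}; they also treat piecewise linear functions
and a smooth coupling term. They obtain the best-iterate rate $o(k^{-1/2})$,
with a penalty threshold that depends on the regularity constants. Their
condition covers many penalties, but not rank or cardinality constraints. A
nonsmooth last block has recently been handled in \cite{LYCM}, under
prox-regularity and a subtransversality condition. Alternatively, one can add
proximal terms to the algorithm. Then arbitrary closed functions are allowed,
and $O(\eps^{-2})$ iterations give an $\eps$-stationary point; see
\cite{GMM,JLMZ} and the related work \cite{BN,Yas}.

These multi-block analyses need the potential function to decrease in
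proportion to the squared steps of the blocks. Exact minimization over an
arbitrary nonconvex block gives no such decrease: a block can move far between
two almost equally good points. This is how block coordinate descent comes to
cycle near nonstationary points in Powell's example \cite{Pow}. It is
therefore natural to ask what the unmodified ADMM guarantees when nothing is
assumed about the nonconvex blocks, and at what rate.

We answer this question for every arrangement of convex and nonconvex blocks.
Let $\N\subseteq\{1,\dots,p\}$ be the set of indices $i$ for which $f_i$ is
allowed to be nonconvex. We call $\N$ \emph{separated} if it contains $a$ and
$b$ with $b\ge a+2$. Stationarity is measured by the residual $R$ in
\eqref{res}, and $\underline R_k:=\min_{j\le k}R(x^j)$. The dual step-size is
any $\tau\in(0,2)$, and the penalty parameter $\beta$ exceeds the threshold
\eqref{threshold}, which depends only on $\tau$ and $h$. Our contributions are
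the following.
\begin{enumerate}
\item If the initial level set is bounded, then
$\sum_k\underline R_k^4<\infty$ for every $\N$ (Theorem~\ref{thm:four}). This
gives an $O(\eps^{-4})$ iteration bound whose constant does not depend on the
dimensions.
\item This is exact when $\N$ is separated. For every nonincreasing
nonnegative sequence with $\sum_k\eps_k^4<\infty$, there is an instance with
$R(x^k)\ge\eps_k$ for all $k$ (Theorem~\ref{thm:lower}). The instance depends
on $\tau$ and $\beta$, but its dimension is fixed, its loss is
$\frac12\|\cdot\|^2$, and all its subproblems have unique solutions. The
exponent $4$ is also exact for $\dist(0,\partial F(x^k))$.
\item If $\N$ is not separated, then $\sum_kR(x^k)^2<\infty$ without any
boundedness assumption (Theorem~\ref{thm:two}). This is exact if
$\N\ne\emptyset$, and it applies to \eqref{ypc} with both $\Psi$ and $\Phi$
nonconvex. With a random update order, it holds in expectation for every $\N$
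(Theorem~\ref{thm:random}).
\item If $|\N|\le2$, every cluster point of a bounded sequence is stationary.
If $|\N|\ge3$, at least one is, but others need not be
(Theorems~\ref{thm:cluster} and~\ref{thm:bad}).
\end{enumerate}
In particular, on one and the same problem, exchanging two blocks can improve
the best-iterate rate from no better than $k^{-1/4}(\log k)^{-1/2}$ to
$o(k^{-1/2})$.

The general upper bound comes from summing the subproblem inequalities over
the first $i$ blocks only. This controls the steps by the total variation of
the multiplier, and replaces sufficient decrease. In the lower bound, a slowly
rotating multiplier drives two blocks around a polygon. Their steps cancel in
$Ax$, but keep the block between them away from stationarity.

Section~\ref{sec2} fixes notation, and Section~\ref{sec3} states the
algorithm. The upper bounds are proved in Section~\ref{sec4} and the lower
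bounds in Section~\ref{sec5}. Section~\ref{sec6} contains final comments.

\section{Notation and preliminaries}\label{sec2}

All norms are Euclidean. We identify $\R^2$ with $\mathbb C$ and keep the real
inner product. The indicator function of a set $\Omega$ is $\delta_\Omega$,
and $\partial$ is the limiting subdifferential \cite[Definition~8.3]{RW}. By
\cite[Exercise~8.8 and Proposition~10.5]{RW}, $\partial F(x)$ is the product
of the sets $\partial_iF(x):=\partial f_i(x_i)+A_i^\top\nabla h(Ax)$. A point
$x$ is \emph{stationary} if $0\in\partial F(x)$.

We fix $L_h>0$ and $\nu\in[-L_h,L_h]$ such that $\nabla h$ is $L_h$-Lipschitz
and $h-\frac\nu2\|\cdot\|^2$ is convex. The choice $\nu=-L_h$ is always
possible. For $\beta>0$, define $R(x):=(\sum_iR_i(x)^2)^{1/2}$, where
$R_i\ge0$ is given by
\begin{equation}\label{res}
R_i(x)^2:=4\beta\sup_{y\in\dom f_i}\Big\{f_i(x_i)-f_i(y)
-\ip{\nabla h(Ax)}{A_i(y-x_i)}-\beta\|A_i(y-x_i)\|^2\Big\}.
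\end{equation}
This is a blockwise form of the gap between a function and its
forward-backward envelope \cite{TSP}; see also \cite{KNS}. If $f_i=0$ and
$A_i=I$, then $R_i(x)=\|\nabla h(Ax)\|$. We record three properties.
\begin{itemize}
\item $R_i$ depends only on $(x_i,Ax)$, and is lower semicontinuous in this
pair.
\item If $R(x)=0$, then $x\in\dom F$ and $y=x_i$ attains the supremum in
\eqref{res}. Hence $x$ is stationary by Fermat's rule.
\item If $R(x)$ is small, then $x$ is near a point with a small subgradient.
Indeed, let $\hat x_i$ minimize
$f_i(y)+\ip{\nabla h(Ax)}{A_iy}+2\beta\|A_i(y-x_i)\|^2$. Comparison with
$y=x_i$ and Fermat's rule give
\[
\|A_i(\hat x_i-x_i)\|\le\frac{R_i(x)}{2\beta},\qquad
\dist(0,\partial_iF(\hat x))\le\|A_i\|\Big(2R_i(x)+\frac{L_h}{2\beta}\sum_jR_j(x)\Big).
\]
\end{itemize}

The lower bounds use the following special case of Assouad's embedding theorem
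\cite{Ass}.

\begin{proposition}[\textbf{Snowflake embedding}]\label{assouad}
There exist an integer $n$, a number $M\ge1$ and a map $\Gamma:\R\to\R^n$ with
$\Gamma(0)=0$ such that
\[
\sqrt{|s-t|}\le\|\Gamma(s)-\Gamma(t)\|\le M\sqrt{|s-t|}\qquad\text{for all }s,t\in\R.
\]
\end{proposition}

\section{Alternating direction method of multipliers}\label{sec3}

After introducing the constraint $Ax=z$, the augmented Lagrangian of
\eqref{model} is
\[
\mathcal L_\beta(x,z,\lambda)=\sum_{i=1}^pf_i(x_i)+h(z)-\ip{\lambda}{Ax-z}+\frac\beta2\|Ax-z\|^2 .
\]

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1}\ \ ADMM for \eqref{model}

\smallskip
\textbf{Input}: $x^0\in\dom F$, $\tau>0$, $\beta>0$. Set $z^0=Ax^0$ and
$\lambda^0=-\nabla h(z^0)$.

\smallskip
\textbf{For} $k=0,1,\dots$, compute
\begin{align*}
x_i^{k+1}&\in\Argmin_{y}\ \mathcal L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},y,x_{i+1}^k,\dots,x_p^k,z^k,\lambda^k),
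\quad i=1,\dots,p,\\
z^{k+1}&=\operatorname*{argmin}_z\ \mathcal L_\beta(x^{k+1},z,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\tau\beta(Ax^{k+1}-z^{k+1}).
\end{align*}}}
\end{center}

For \eqref{ypc}, this is the method of \cite{YPC}, with an initialization of
the type suggested there. The following condition on the parameters is in
force from now on.

\begin{assumption}\label{assum}
We have $0<\tau<2$ and, with $\rho:=|1-\tau|$,
\begin{equation}\label{threshold}
\beta>\bar\beta:=-\frac\nu2+\frac12\sqrt{\nu^2+\frac{8\tau L_h^2}{(1-\rho)^2}} .
\end{equation}
\end{assumption}

Condition \eqref{threshold} says that
$\beta(\beta+\nu)>2\tau L_h^2/(1-\rho)^2$. Since $\tau\ge(1-\rho)^2$ and
$\nu\le L_h$, it implies $\beta>L_h$. Thus the $z$-subproblem is strongly
convex. The $x_i$-subproblems are closed and coercive, so they have solutions.

\begin{remark}[\textbf{Comparison of thresholds}]
For \eqref{ypc}, take $L_h$ and $\nu$ to be the extreme eigenvalues of
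$\mathcal A^*\mathcal A$. The factor $\tau/(1-\rho)^2$ equals $1/\tau$ if
$\tau\le1$. If $1<\tau<\frac{1+\sqrt5}2$, it is at most
$\tau^2/(1+\tau-\tau^2)$, because $\tau(2-\tau)^2-(1+\tau-\tau^2)=(\tau-1)^3$.
Hence every pair $(\tau,\beta)$ covered by \cite{YPC} satisfies
Assumption~\ref{assum}.
\end{remark}

To describe the subproblems, put
\[
r^k:=Ax^k-z^k,\qquad \mu^k:=\lambda^k-\beta r^k,\qquad
s_i^k:=\sum_{j\le i}A_j(x_j^{k+1}-x_j^k),\qquad s_0^k:=0 .
\]
Up to a constant, the objective of the $x_i$-subproblem is
\begin{equation}\label{sub}
P_i^k(y):=f_i(y)-\ip{\mu^k}{A_i(y-x_i^k)}+\frac\beta2\|s_{i-1}^k+A_i(y-x_i^k)\|^2 .
\end{equation}
We denote its decrease by $g_i^k:=P_i^k(x_i^k)-P_i^k(x_i^{k+1})\ge0$. The size
of an instance is measured by
\[
\Delta:=F(x^0)-\inf F,\qquad
D:=\sum_{i=1}^p\operatorname{diam}\{A_ix_i:F(x)\le F(x^0)\},\qquad
E:=\beta\Delta+\beta^2D^2 .
\]
Here $\Delta$ is always finite, while $D$ may be infinite.

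\section{Convergence analysis}\label{sec4}

In this section, $c$ and $C$ denote positive constants that depend only on
$\tau$, $L_h/\beta$ and $\nu/\beta$. The optimality condition for $z^{k+1}$ is
\begin{equation}\label{zopt}
\nabla h(z^{k+1})+\lambda^k=\beta r^{k+1}.
\end{equation}
Together with the multiplier update and the initialization, it gives
\begin{equation}\label{compat}
\lambda^k+\nabla h(z^k)=(1-\tau)\beta r^k\qquad(k\ge0).
\end{equation}

We use a potential function of the form introduced in \cite{YPC}. The first
lemma is a variant of the estimates there and, for $\tau\in(0,2)$, of those in
\cite{BN,GMM}.

\begin{lemma}\label{lem:descent}
There is $\kappa>0$ such that
$\Theta_k:=\mathcal L_\beta(x^k,z^k,\lambda^k)+\kappa\beta\|r^k\|^2$ and
$\Delta_k:=\Theta_k-\Theta_{k+1}$ satisfy $\Theta_k\ge F(x^k)$ and
\begin{equation}\label{descent}
\Delta_k\ge\sum_{i=1}^pg_i^k+c\beta\big(\|z^{k+1}-z^k\|^2+\|r^k\|^2+\|r^{k+1}\|^2\big).
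\end{equation}
Consequently $F(x^k)\le F(x^0)$, $\sum_k\Delta_k\le\Delta$, and
\begin{equation}\label{small}
\|\mu^k+\nabla h(Ax^k)\|^2+\|\mu^k+\nabla h(Ax^{k+1})\|^2+\|\mu^{k+1}-\mu^k\|^2+\beta^2\|s_p^k\|^2\le C\beta\Delta_k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{zopt} and \eqref{compat},
$\beta r^{k+1}=\nabla h(z^{k+1})-\nabla h(z^k)+(1-\tau)\beta r^k$. Convexity
of $\|\cdot\|^2$ yields
\begin{equation}\label{rrec}
0\le\rho\|r^k\|^2-\|r^{k+1}\|^2+\frac{L_h^2}{(1-\rho)\beta^2}\|z^{k+1}-z^k\|^2 .
\end{equation}
In iteration $k$, the $x$-updates lower $\mathcal L_\beta$ by $\sum_ig_i^k$,
and the $z$-update lowers it by at least
$\frac{\beta+\nu}2\|z^{k+1}-z^k\|^2$. The multiplier update raises it by
$\tau\beta\|r^{k+1}\|^2$. By \eqref{threshold} we can choose $t$, and then
$\kappa$, with
\[
\frac\tau{1-\rho}<t<\frac{(1-\rho)\beta(\beta+\nu)}{2L_h^2},\qquad t\rho<\kappa<t-\tau .
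\]
Using $t\beta$ times \eqref{rrec}, we obtain
\begin{align*}
\Delta_k\ge{}&\sum_ig_i^k+\Big(\frac{\beta+\nu}2-\frac{tL_h^2}{(1-\rho)\beta}\Big)\|z^{k+1}-z^k\|^2\\
&+(\kappa-t\rho)\beta\|r^k\|^2+(t-\tau-\kappa)\beta\|r^{k+1}\|^2,
\end{align*}
which is \eqref{descent}. Next, \eqref{compat} and the inequality
$h(Ax^k)\le h(z^k)+\ip{\nabla h(z^k)}{r^k}+\frac{L_h}2\|r^k\|^2$ give
\[
\Theta_k-F(x^k)\ge\Big(\frac{\beta-L_h}2+(\kappa-1+\tau)\beta\Big)\|r^k\|^2\ge0,
\]
since $\kappa>\tau\rho/(1-\rho)\ge1-\tau$. As $\Theta_0=F(x^0)$, the bounds on
$F(x^k)$ and $\sum_k\Delta_k$ follow. Finally, \eqref{small} follows from
\eqref{descent}, because $\mu^k=-\nabla h(z^k)-\tau\beta r^k$ and
$s_p^k=z^{k+1}-z^k+r^{k+1}-r^k$.
\end{proof}

\begin{remark}[\textbf{Other initial points and orders}]\label{rem:init}
For an arbitrary $(x^0,z^0,\lambda^0)$, relation \eqref{compat} holds for
$k\ge1$. Hence so do \eqref{descent} and \eqref{small}, and
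$\sum_{k\ge1}\Delta_k<\infty$. The lemma also remains true if the order of
$x_1,\dots,x_p$ changes from one iteration to the next.
\end{remark}

The residual of a block can be estimated either before or after its update.

\begin{lemma}\label{lem:res}
For all $i$ and $k$,
\begin{align}
R_i(x^k)^2&\le C\big(\beta\Delta_k+\beta^2\|s_{i-1}^k\|^2\big),\label{before}\\
R_i(x^{k+1})^2+\|A_i\|^{-2}\dist(0,\partial_iF(x^{k+1}))^2&\le C\big(\beta\Delta_k+\beta^2\|s_i^k\|^2\big).\label{after}
\end{align}
\end{lemma}

\begin{proof}
Let $v=A_i(y-x_i^k)$. The inequality $P_i^k(x_i^k)\le P_i^k(y)+g_i^k$ reads
\[
f_i(x_i^k)-f_i(y)\le g_i^k-\ip{\mu^k-\beta s_{i-1}^k}{v}+\tfrac\beta2\|v\|^2 .
\]
With $e=\mu^k+\nabla h(Ax^k)-\beta s_{i-1}^k$, it follows that
\[
R_i(x^k)^2\le4\beta\sup_v\big\{g_i^k-\ip ev-\tfrac\beta2\|v\|^2\big\}\le4\beta g_i^k+2\|e\|^2 .
\]
In the same way, $P_i^k(x_i^{k+1})\le P_i^k(y)$ gives
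$R_i(x^{k+1})^2\le2\|e'\|^2$, where $e'=\mu^k+\nabla h(Ax^{k+1})-\beta s_i^k$.
Fermat's rule for $P_i^k$ gives $A_i^\top e'\in\partial_iF(x^{k+1})$. Now
apply \eqref{descent} and \eqref{small}.
\end{proof}

It remains to estimate the partial sums $s_i^k$ with $0<i<p$. They are not
controlled by $\Delta_k$. The next proposition bounds them on average.

\begin{proposition}[\textbf{Bound on partial sweeps}]\label{prop:window}
Suppose that $D<\infty$. For all $i$ and all integers $1\le a<b$,
\begin{equation}\label{window}
\sum_{k=a}^{b-1}\|s_i^k\|^2\le3D^2+\frac{2D}\beta\sum_{k=a}^{b-1}\|\mu^k-\mu^{k-1}\| .
\end{equation}
For any bounded sequence, the same holds with $D$ replaced by
$\sum_j\operatorname{diam}\{A_jx_j^k:k\ge0\}$.
\end{proposition}

\begin{proof}
By \eqref{sub},
\[
g_j^k=f_j(x_j^k)-f_j(x_j^{k+1})+\ip{\mu^k}{s_j^k-s_{j-1}^k}-\tfrac\beta2\big(\|s_j^k\|^2-\|s_{j-1}^k\|^2\big).
\]
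Sum the inequalities $g_j^k\ge0$ over $j\le i$ and $a\le k<b$. With
$v_j:=A_j(x_j^b-x_j^a)$, we get
\begin{equation}\label{twosums}
\frac\beta2\sum_{k=a}^{b-1}\|s_i^k\|^2\le
\sum_{j\le i}\big[f_j(x_j^a)-f_j(x_j^b)+\ip{\mu^{a-1}}{v_j}\big]
+\sum_{k=a}^{b-1}\ip{\mu^k-\mu^{a-1}}{s_i^k}.
\end{equation}
All iterates lie in the initial level set. Since $x_j^a$ minimizes
$P_j^{a-1}$, comparison with $x_j^b$ shows that the $j$th bracket is at most
\[
\beta\ip{s_j^{a-1}}{v_j}+\tfrac\beta2\|v_j\|^2\le\tfrac32\beta D\|v_j\| .
\]
So the first sum on the right of \eqref{twosums} is at most
$\frac32\beta D^2$. The second equals
\[
\sum_{l=a}^{b-1}\Big\langle\mu^l-\mu^{l-1},\ \sum_{j\le i}A_j(x_j^b-x_j^l)\Big\rangle
\le D\sum_{l=a}^{b-1}\|\mu^l-\mu^{l-1}\| .
\]
This proves \eqref{window}. Only differences of iterates were bounded by $D$,
which gives the last claim.
\end{proof}

\begin{theorem}[\textbf{Complexity for arbitrary blocks}]\label{thm:four}
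Suppose that Assumption~\ref{assum} holds and $D<\infty$. Then every sequence
generated by Algorithm~1 satisfies
\begin{equation}\label{ell4}
\sum_{k=0}^\infty\underline R_k^4\le Cp^2E^2,
\end{equation}
and, for all $K\ge1$,
\begin{equation}\label{mean}
\frac1K\sum_{k=2}^{K+1}\Big(R(x^k)^2+\frac{\dist(0,\partial F(x^k))^2}{\max_i\|A_i\|^2}\Big)\le\frac{CpE}{\sqrt K}.
\end{equation}
\end{theorem}

\begin{proof}
Let $G_k$ be the summand in \eqref{mean}. Combining \eqref{after},
\eqref{window}, \eqref{small} and the Cauchy-Schwarz inequality gives
\begin{equation}\label{Gsum}
\sum_{k=a}^{b-1}G_{k+1}\le Cp\Big(E+\beta D\Big[(b-a)\beta\sum_{k=a-1}^{b-2}\Delta_k\Big]^{1/2}\Big).
\end{equation}
The choice $a=1$, $b=K+1$ proves \eqref{mean}. For $a=K$ and $b=2K$, the left
side of \eqref{Gsum} is at least $K\underline R_{2K}^2$. Hence
\[
\sum_{k=2K}^{4K-1}\underline R_k^4\le2K\underline R_{2K}^4
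\le Cp^2\Big(\frac{E^2}K+\beta^3D^2\sum_{k=K-1}^{2K-2}\Delta_k\Big).
\]
For $K=1,2,4,\dots$ the index ranges on the right are disjoint. Summing over
these $K$ bounds $\sum_{k\ge2}\underline R_k^4$ by $Cp^2E^2$.

Finally, since $\beta>L_h$, the expression in braces in \eqref{res} is at most
the decrease of $F$ obtained by replacing $x_i$ with $y$. Therefore
\begin{equation}\label{R0}
R(x^0)^2\le4p\beta\Delta,
\end{equation}
which takes care of $k=0$ and $k=1$.
\end{proof}

We next identify two situations in which Proposition~\ref{prop:window} is not
needed. If $f_j$ is convex, then $P_j^k-\frac\beta2\|A_j\cdot\|^2$ is convex,
and so
\begin{equation}\label{convexgap}
g_j^k\ge\tfrac\beta2\|A_j(x_j^{k+1}-x_j^k)\|^2 .
\end{equation}
Suppose that $\N\subseteq\{a,\dots,b\}$. If $i<a$, then $s_i^k$ is a sum of
steps of convex blocks. If $i\ge b$, so is $s_p^k-s_i^k$. In both cases
\eqref{descent}, \eqref{small} and \eqref{convexgap} give
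$\beta\|s_i^k\|^2\le Cp\Delta_k$. We use \eqref{before} for $i\le a$ and
\eqref{after} for $i\ge b$, and obtain
\begin{equation}\label{outer}
R_i(x^k)^2\le Cp\beta(\Delta_{k-1}+\Delta_k)\qquad\text{if }k\ge1\text{ and either }i\le a\text{ or }i\ge b .
\end{equation}

\begin{theorem}[\textbf{Consecutive nonconvex blocks}]\label{thm:two}
Suppose that Assumption~\ref{assum} holds and $\N$ is not separated. Then every
sequence generated by Algorithm~1 satisfies
$\sum_{k\ge0}R(x^k)^2\le Cp^2\beta\Delta$, and all its cluster points are
stationary. In particular, this holds for \eqref{ypc} with any proper closed
nonnegative $\Psi,\Phi$ and injective $\mathcal B,\mathcal C$.
\end{theorem}

\begin{proof}
We can take $b=a+1$, so that \eqref{outer} covers every block. Sum it over $i$
and $k$, and add \eqref{R0}. Thus $R(x^k)\to0$, and $R$ vanishes at cluster
points by lower semicontinuity.
\end{proof}

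Random permutations were studied in \cite{SLY} as a remedy for the divergence
of the multi-block ADMM on linear systems. In our setting, it is enough to
randomize the first block.

\begin{theorem}[\textbf{Random order}]\label{thm:random}
Suppose that Assumption~\ref{assum} holds. In iteration $k$, update
$x_1,\dots,x_p$ once each, in an order whose first index $i_k$ is uniformly
distributed given the past, with measurable choices of minimizers. Then, for
every $\N$,
\[
\mathbb E\sum_{k=0}^\infty R(x^k)^2\le Cp\beta\Delta,
\]
and almost surely all cluster points are stationary.
\end{theorem}

\begin{proof}
For the block updated first, the partial sum in \eqref{before} is zero. By
Remark~\ref{rem:init}, we therefore have $R_{i_k}(x^k)^2\le C\beta\Delta_k$.
The conditional expectation of the left side is $R(x^k)^2/p$. Summing over $k$
gives the bound, which implies $R(x^k)\to0$ almost surely.
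\end{proof}

We return to the cyclic order. Two separated nonconvex blocks can slow the
method down, as we will see, but they cannot create nonstationary cluster
points.

\begin{theorem}[\textbf{Subsequential convergence}]\label{thm:cluster}
Suppose that Assumption~\ref{assum} holds, and let $\{x^k\}$ be a bounded
sequence generated by Algorithm~1. Then at least one cluster point is
stationary. If $|\N|\le2$, then every cluster point is stationary.
\end{theorem}

\begin{proof}
Let $D$ be computed over the iterates, as in Proposition~\ref{prop:window}.
The proof of \eqref{mean} gives $\liminf_kR(x^k)=0$, and the first claim
follows.

Now let $\N\subseteq\{a,b\}$ with $a\le b$, and let $x^{k_n}\to x^*$. By
\eqref{outer}, $R_i(x^*)=0$ for $i\le a$ and for $i\ge b$. Consider $a<i<b$.
Then $f_i$ is convex, so $x_i^{k+1}-x_i^k\to0$ by \eqref{convexgap}. Also
$Ax^{k+1}-Ax^k\to0$ and $\mu^{k+1}-\mu^k\to0$ by \eqref{small}. Fix an integer
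$K\ge1$. By \eqref{window}, there are $l_n\in[k_n,k_n+K)$ with
$\|s_i^{l_n}\|^2\le3D^2/K+o(1)$ as $n\to\infty$. Since
$(x_i^{l_n+1},Ax^{l_n+1})\to(x_i^*,Ax^*)$, inequality \eqref{after} and lower
semicontinuity give $R_i(x^*)^2\le C\beta^2D^2/K$. Let $K\to\infty$.
\end{proof}

\section{Worst-case instances}\label{sec5}

We now show that the preceding results are sharp. We normalize $L_h=1$ and fix
$\tau,\beta$ as in Assumption~\ref{assum}; thus $\beta>1$. Constants may
depend on $\tau$ and $\beta$ unless they are called absolute. All losses below
are convex quadratics, so they are admissible for every $\nu\le0$. The loss in
Theorem~\ref{thm:lower} is admissible for every $\nu$.

As in \cite{CGT}, we choose the iterates first and fit the functions to them
afterwards. The use of a snowflake curve to keep a long descent path in a
bounded set is in the spirit of Whitney's example \cite{Whi}.

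\subsection{From inexact to exact iterations}

The first lemma builds a bounded proximal point sequence in which each step
beats all competitors by a prescribed summable margin. It will serve as a
clock.

\begin{lemma}\label{lem:clock}
There are absolute constants $n_*$ and $C$ with the following property. Let
$m_k\ge0$ and $0<S:=\sum_{k\ge0}m_k<\infty$. Then there are distinct nonzero
points $W^k\to0$ in $\R^{n_*}$ with $\|W^k\|^2\le CS$, and a closed function
$\chi$ with domain $\{W^k:k\ge0\}\cup\{0\}$ and values there in $[0,CS]$, such
that for all $k$ and all $w\in\dom\chi\setminus\{W^{k+1}\}$,
\begin{align}
\chi(w)+\tfrac12\|w-W^k\|^2&>\chi(W^{k+1})+\tfrac12\|W^{k+1}-W^k\|^2+m_k,\label{c1}\\
\tfrac12\|w-W^{k+1}\|^2&>m_k,\label{c2}\\
\chi(W^k)-\chi(W^{k+1})&\ge\|W^{k+1}-W^k\|^2+\tfrac12m_k.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
Take $\Gamma$ and $M$ from Proposition~\ref{assouad}. Let
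$T=\lceil162M^2\rceil$ and $J=\lceil64M^2T\rceil$. Let $\alpha>0$ be a small
absolute constant with $(1+\alpha)^{J+1}\le2$, to be fixed below. Put
\[
c_k=\sum_{l\ge0}m_l(1+\alpha)^{-|k-l|},\qquad t_k=\sum_{j\ge k}c_j .
\]
Then $c_k>0$, $c_k\ge m_k$, consecutive $c_k$ differ by a factor of at most
$1+\alpha$, and $t_0\le(1+2/\alpha)S$. Define
$W^k=(U^k,V^k)\in\mathbb C\times\R^n$ by
\[
U^k=\sqrt{8c_k/\alpha}\;e^{\mathrm ik\sqrt\alpha},\qquad
V^k=\frac9T\sum_{j=0}^{T-1}\Gamma(t_{k+j}).
\]
Clearly $W^k\to0$ and $\|W^k\|^2\le CS$. Set $W^\infty=0$ and
$c_\infty=t_\infty=0$.

\emph{Nearby indices.} Uniformly in $k$ and $1\le j\le J$, as $\alpha\to0$,
\begin{equation}\label{near}
\frac{t_k-t_{k+j}}{c_k}=j+O(\alpha),\qquad
\frac{|U^{k+j}-U^k|^2}{c_k}=8j^2+O(\sqrt\alpha).
\end{equation}
Fix $\alpha$ so that both errors are at most $1/100$. Since
$t_k-t_{k+T}\le2Tc_k$, we also have
\begin{equation}\label{Vest}
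\|V^{k+1}-V^k\|^2=\frac{81}{T^2}\|\Gamma(t_{k+T})-\Gamma(t_k)\|^2\le c_k,\qquad
\|V^k-9\Gamma(t_k)\|\le9M\sqrt{2Tc_k}.
\end{equation}

\emph{Distant indices.} If $k+J<l\le\infty$, then
$t_k-t_l\ge\frac J2\max\{c_k,c_l\}$. So the second bound in \eqref{Vest}, at
$k$ and at $l$, is at most $\frac94\sqrt{t_k-t_l}$. This gives
$\|V^l-V^k\|\ge\frac92\sqrt{t_k-t_l}$, and hence
\begin{equation}\label{far}
\tfrac12\|W^l-W^k\|^2\ge10(t_k-t_l).
\end{equation}

By \eqref{near} and \eqref{far}, the points $W^l$, $0\le l\le\infty$, are
distinct, and $\frac12\|W^l-W^{k+1}\|^2>c_k$ for $l\ne k+1$. This proves
\eqref{c2}. Define $\chi(W^l)=10t_l$, and $\chi=\infty$ elsewhere. This
function is continuous on its compact domain. Since
$\|W^{k+1}-W^k\|^2\le9.01c_k$, we have \eqref{c3}.

For \eqref{c1}, let $Q(l)=10(t_l-t_k)+\frac12\|W^l-W^k\|^2$. Then
$Q(k+1)\le-5.4c_k$. For $2\le j\le J$, \eqref{near} gives
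$Q(k+j)\ge(4j^2-10j-0.2)c_k\ge-4.2c_k$. For $l\le k$, and by \eqref{far} for
$l>k+J$, we have $Q(l)\ge0$. Thus $Q(l)-Q(k+1)>c_k\ge m_k$ whenever $l\ne k+1$.
\end{proof}

\begin{lemma}\label{lem:force}
Let $p=3$. Suppose that a bounded sequence $\{(x^k,z^k,\lambda^k)\}$ follows
Algorithm~1, except that for $i=1,3$ we only have
$P_i^k(x_i^{k+1})\le\inf P_i^k+\beta m_k$, where $0<\sum_km_k<\infty$. Take
$W^k$ and $\chi$ from Lemma~\ref{lem:clock}, and let $\mathcal T_i$ be the
closure of $\{(x_i^k,W^k):k\ge0\}$. Enlarge the problem as follows:
\begin{itemize}
\item append variables $w_1,w_3,\zeta\in\R^{n_*}$ to $x_1,x_3,z$, with the new
constraint $w_1-w_3=\zeta$;
\item add $\beta\chi(w_1)+\delta_{\mathcal T_1}(x_1,w_1)$ to $f_1$, add
$\delta_{\mathcal T_3}(x_3,w_3)$ to $f_3$, and add $\frac12\|\zeta\|^2$ to $h$.
\end{itemize}
Extend the sequence by $w_1^k=w_3^k=W^k$, $\zeta^k=0$ and a zero multiplier.
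Then it is generated exactly by Algorithm~1 on the enlarged problem, and the
subproblems of blocks $1$ and $3$ have unique solutions.
\end{lemma}

\begin{proof}
Up to constants, the new subproblems of blocks $1$ and $3$ are
\[
\min_{(y,w)\in\mathcal T_1}P_1^k(y)+\beta\chi(w)+\tfrac\beta2\|w-W^k\|^2,\qquad
\min_{(y,w)\in\mathcal T_3}P_3^k(y)+\tfrac\beta2\|W^{k+1}-w\|^2 .
\]
The only point of $\mathcal T_i$ with $w=W^{k+1}$ is $(x_i^{k+1},W^{k+1})$. Any
other point gains at most $\beta m_k$ in $P_i^k$, and loses more than
$\beta m_k$ in the remaining terms, by \eqref{c1} or \eqref{c2}. The
subproblem of block $2$ changes by a constant. Since $w_1^{k+1}=w_3^{k+1}$,
the variable $\zeta$ and its multiplier stay at zero.
\end{proof}

\subsection{Sharpness of the rates}

\begin{theorem}[\textbf{Lower bound for separated blocks}]\label{thm:lower}
Suppose that Assumption~\ref{assum} holds with $L_h=1$. Let $\{\eps_k\}$ be
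nonnegative and nonincreasing, with $0<\sum_k\eps_k^4<\infty$. Then there are
an instance of \eqref{model} and a point $x^0$ such that:
\begin{enumerate}
\item[\rm(i)] $p=3$, $f_2=\frac12\|\cdot\|^2$, $h=\frac12\|\cdot\|^2$, the
$A_i$ are isometric, and the dimensions are absolute constants;
\item[\rm(ii)] $E\le C(\sum_k\eps_k^4)^{1/2}$;
\item[\rm(iii)] all subproblems in Algorithm~1 have unique solutions, and for
every $k\ge0$,
\[
R(x^k)\ge\eps_k\qquad\text{and}\qquad\dist(0,\partial F(x^k))\ge\eps_k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing each $f_i$ by $\gamma^2f_i(\cdot/\gamma)$ and $x^0$ by $\gamma x^0$
preserves (i). It multiplies the iterates and residuals by $\gamma$, and $E$
by $\gamma^2$. So we may assume $\sum_k\eps_k^4=1$, and it suffices to obtain
$E\le C$ and residuals of at least $c\eps_k$. We construct an inexact sequence
and then apply Lemma~\ref{lem:force}.

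\emph{Step 1: a path on polygons.} Let $\eta\in(0,\frac14]$ be a constant, to
be fixed in Step~2. Put $N_0=\lceil1/\eta\rceil$,
$N_{j+1}=\lceil(1+\eta)N_j\rceil$ and $\vartheta_j=2\pi/N_j$. Then
$\vartheta_0\le2\pi\eta$ and
$1+\eta\le\vartheta_j/\vartheta_{j+1}\le1+2\eta$.

Set $j(0)=0$. Call $k\ge1$ a \emph{switch} if
$\vartheta_{j(k-1)+1}\ge\vartheta_0\eps_k$. Let $j(k)=j(k-1)+1$ at a switch
and $j(k)=j(k-1)$ otherwise, and put $\theta_k=\vartheta_{j(k)}$. By induction,
$\theta_k\ge\vartheta_0\eps_k$. If $k\ge1$ is not a switch, then
$\theta_k\le2\vartheta_0\eps_k$. Therefore
\begin{equation}\label{thetasum}
\sum_k\theta_k^4\le\sum_j\vartheta_j^4+16\vartheta_0^4 .
\end{equation}

Define $y^0=1$, $y^{k+1}=e^{\mathrm i\theta_k}y^k$ and $d^k=y^{k+1}-y^k$, and
for $k\ge1$ put $a^k=d^k-d^{k-1}$. Then $|d^k|$ is nonincreasing, and
$\theta_k/2\le|d^k|\le\theta_k$. From
$a^k=y^k(e^{\mathrm i\theta_k}+e^{-\mathrm i\theta_{k-1}}-2)$ we get
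\begin{equation}\label{accel}
|a^k|\le(\theta_{k-1}-\theta_k)+\theta_{k-1}^2\le C\eta\theta_k,
\end{equation}
with an absolute constant $C$.

The points $y^k,y^{k+1}$ with $j(k)=j$ are vertices of a single regular
$N_j$-gon. Place its vertex set in $\mathbb C\times\R$ at height
$2\vartheta_j/\eta$, and let $\Omega$ be the closure of the union of these
sets over $j$. Put $Y^0=(y^0,2\theta_0/\eta)$ and
$Y^{k+1}=(y^{k+1},2\theta_k/\eta)$; these points lie in $\Omega$. If $k$ is
not a switch, then $Y^k$ and $Y^{k+1}$ are adjacent vertices of one polygon,
and
\begin{equation}\label{sep}
\big\|Y-\tfrac12(Y^k+Y^{k+1})\big\|\ge|d^k|\qquad\text{for all }Y\in\Omega\setminus\{Y^k,Y^{k+1}\}.
\end{equation}
On the same polygon this holds because $N_j\ge4$. All other points of $\Omega$
differ in height by at least $\theta_k$.

\emph{Step 2: the smooth blocks.} Let $f_1=f_3=\delta_\Omega$, $A_1=I$ and
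$A_3=-I$. Let $x_2\in\mathbb C$ and $A_2x_2=(x_2,0)$, and take $f_2$ and $h$
as in (i). We prescribe $x_1^k=x_3^k=Y^k$, start from $x_2^0=-\beta d^0/2$, and
compute $x_2,z,\lambda$ as in Algorithm~1. The height components of $z^k$ and
$\lambda^k$ stay zero, so we regard these variables as complex numbers. The
updates are
\begin{equation}\label{linear}
\begin{gathered}
(1+\beta)x_2^{k+1}=\lambda^k+\beta z^k-\beta d^k,\qquad
(1+\beta)z^{k+1}=\beta x_2^{k+1}-\lambda^k,\\
\lambda^{k+1}=\lambda^k-\tau\beta(x_2^{k+1}-z^{k+1}).
\end{gathered}
\end{equation}
Let $\xi^k=(x_2^k,z^k,\lambda^k)$ and $\bar\xi=\frac\beta2(-1,-1,1)$. If $d^k$
equals a constant $d$, then $\bar\xi d$ is a fixed point of \eqref{linear}.
Hence, in general,
\[
\xi^{k+1}-\bar\xi d^k=B(\xi^k-\bar\xi d^k),
\]
where $B$ is a real $3\times3$ matrix depending only on $\tau$ and $\beta$.

We claim that $B^k\to0$. If all $d^k$ are zero, \eqref{linear} is the ADMM for
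$p=1$ with both functions equal to $\frac12|\cdot|^2$. By
Remark~\ref{rem:init}, $x_2^k-z^k\to0$ and $z^{k+1}-z^k\to0$ from any initial
point. The first two equations then give $x_2^{k+1}-\lambda^k\to0$ and
$z^{k+1}+\lambda^k\to0$, so $\xi^k\to0$. This proves the claim. Thus
$\|B^k\|\le C\varrho^k$ for some $\varrho\in(0,1)$.

Since $\xi^0=\bar\xi d^0$, we have
\begin{equation}\label{conv}
\xi^k-\bar\xi d^k=-\sum_{j=1}^kB^{k-j}\bar\xi\,a^j .
\end{equation}
Use \eqref{accel} and $\theta_j\le(1+2\eta)^{k-j}\theta_k$. For all small
$\eta$, the norm of \eqref{conv} is at most $C\eta\theta_k$, with $C$
independent of $\eta$. As $\beta|d^k|/2\ge\theta_k/4$, we can now fix $\eta$
so that
\begin{equation}\label{x2large}
|x_2^k|\ge\theta_k/8\ge\vartheta_0\eps_k/8\qquad\text{for all }k .
\end{equation}

\emph{Step 3: the errors of blocks $1$ and $3$.} These subproblems ask for
nearest points in $\Omega$. The points to be projected have the heights of
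$Y^k$ and $Y^{k+1}$, respectively. Their planar components are
\[
y^k+\lambda^k/\beta-x_2^k+z^k
\qquad\text{and}\qquad
y^{k+1}+x_2^{k+1}-z^k-\lambda^k/\beta=y^k-x_2^{k+1}/\beta .
\]
By \eqref{conv}, each of them has the form $\frac12(y^k+y^{k+1})+e^k$, where
\[
e^k=\sum_{j=1}^k\gamma_{k-j}a^j,\qquad\gamma_n\in\R,\qquad|\gamma_n|\le C\varrho^n .
\]
By \eqref{thetasum} and the first bound in \eqref{accel},
$\sum_j|a^j|^2\le C$. Hence $\sum_k|e^k|^2\le C$. Moreover, for $j\le k$,
\[
\ip{a^j}{d^k}=\tfrac12\big(|d^j|^2-|d^{j-1}|^2\big)+\tfrac12|a^j|^2+\sum_{l=j+1}^k\ip{a^j}{a^l}.
\]
The $\gamma_n$ are real and $|d^j|$ is nonincreasing. So the Cauchy-Schwarz
inequality gives
\[
\sum_k|\ip{e^k}{d^k}|\le C|d^0|^2+C\sum_{n\ge0}(n+1)\varrho^n\sum_j|a^j|^2\le C .
\]

Consider the error $\beta^{-1}(P_i^k(Y^{k+1})-\inf P_i^k)$ for $i=1$ or $i=3$.
There are three cases.
\begin{itemize}
\item If $k$ is not a switch and $|e^k|\le|d^k|/4$, then $Y^k$ or $Y^{k+1}$ is
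a nearest point, by \eqref{sep}. The error is at most $|\ip{e^k}{d^k}|$.
\item If $k$ is not a switch and $|e^k|>|d^k|/4$, the error is at most
$\frac12(|d^k|/2+|e^k|)^2\le5|e^k|^2$.
\item If $k$ is a switch, the error is at most $|e^k|^2+C\theta_{k-1}^2$. The
sum of $\theta_{k-1}^2$ over all switches is at most $\sum_j\vartheta_j^2$.
\end{itemize}
Thus the errors of both blocks are bounded by numbers $m_k$ with
$0<\sum_km_k\le C$.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:force}. The enlarged problem
satisfies (i), and all its subproblems have unique solutions. Its functions
are nonnegative, $F(x^0)\le C$, and the domains of $f_1$ and $f_3$ have
diameter at most $C$. Hence $E\le C$. Finally,
$\partial_2F(x^k)=\{2x_2^k\}$, and \eqref{res} gives
$R_2(x^k)^2=\frac{2\beta}{1+2\beta}|2x_2^k|^2$. The lower bounds now follow
from \eqref{x2large}.
\end{proof}

\begin{proposition}[\textbf{Lower bound for one block}]\label{prop:lower2}
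Let $\eps_k\ge0$ and $0<\sum_k\eps_k^2<\infty$. There is an instance with
$p=1$, $A_1=I$, $h=0$ and $E\le C\sum_k\eps_k^2$ on which Algorithm~1 has
unique iterates and $R(x^k)\ge\eps_k$ for all $k$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:clock} with $m_k=\eps_k^2$, and take $f_1=\beta\chi$ and
$x^0=W^0$. Then $\lambda^k=0$ and $z^k=x^k$, and \eqref{c1} gives $x^k=W^k$.
Taking $y=W^{k+1}$ in \eqref{res} and using \eqref{c3}, we get
$R(x^k)^2\ge2\beta^2\eps_k^2$.
\end{proof}

\begin{corollary}[\textbf{Exact worst-case complexity}]\label{cor:exact}
Fix $p$, a nonempty set $\N$, $L_h=1$, $\nu\in[-1,0]$, and $\tau,\beta$
satisfying Assumption~\ref{assum}. Let $K(\eps)$ be the supremum of
$\min\{k:R(x^k)\le\eps\}$ over all instances with $E\le1$ in which $f_i$ is
convex for $i\notin\N$, and over all sequences generated by Algorithm~1. Then,
as $\eps\to0$,
\[
K(\eps)=\begin{cases}\Theta(\eps^{-4})&\text{if $\N$ is separated},\\
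\Theta(\eps^{-2})&\text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{proof}
Let $q\in\{2,4\}$ be the claimed exponent. If $R(x^k)>\eps$ for all $k<K$,
then $K\eps^q\le\sum_k\underline R_k^q$. So the upper bounds follow from
Theorems~\ref{thm:four} and~\ref{thm:two}.

For the lower bounds, take $\eps_k=2\eps$ for $k<\lfloor c\eps^{-q}\rfloor$
and $\eps_k=0$ afterwards, with $c$ small enough that $E\le1$. If $q=4$, put
the blocks of Theorem~\ref{thm:lower} at positions $a$, $a+1$ and $b$, where
$a,b\in\N$ and $b\ge a+2$. If $q=2$, put the block of
Proposition~\ref{prop:lower2} at a position in $\N$. Let all remaining $f_i$
be $\delta_{\{0\}}$.
\end{proof}

For separated $\N$ and $\|A_i\|\le1$, the same argument with \eqref{mean} gives
$\Theta(\eps^{-4})$ for the criterion $\dist(0,\partial F(x^k))\le\eps$. To see
the effect of the order, take $\eps_k=(k+2)^{-1/4}(\log(k+2))^{-1/2}$ in
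Theorem~\ref{thm:lower}. On that instance, the order $1,2,3$ gives
$\underline R_k\ge\eps_k$, whereas the order $1,3,2$ gives
$\underline R_k=o(k^{-1/2})$ by Theorem~\ref{thm:two}.

\begin{remark}[\textbf{Weakly convex blocks}]
Suppose that every $f_i+\frac\gamma2\|A_i\cdot\|^2$ is convex, where
$\gamma\ge0$. If $\gamma<\beta$, then \eqref{convexgap} holds with
$\beta-\gamma$ in place of $\beta$, and the proof of Theorem~\ref{thm:two}
gives $O(\eps^{-2})$.

If $\gamma>\beta$, the exponent is $4$ for $p\ge3$. To see this, replace $f_1$
and $f_3$ in Theorem~\ref{thm:lower} by
$\operatorname{conv}(f_i+\frac\gamma2\|\cdot\|^2)-\frac\gamma2\|\cdot\|^2$.
Since $\dom f_i$ is compact, the convex hull is closed, and its values are
attained by finite convex combinations. The new function lies between $0$ and
$f_i$, and its domain has the same diameter. Each subproblem adds a strictly
concave quadratic to the convex hull, so its unique minimizer does not change.
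\end{remark}

\subsection{Nonstationary cluster points}

\begin{theorem}[\textbf{Three nonconvex blocks}]\label{thm:bad}
Suppose that Assumption~\ref{assum} holds with $L_h=1$ and $\nu\le0$. There are
an instance with $p=3$, compact sets $\dom f_i$ and a convex quadratic $h$,
and a point $x^0$, such that all subproblems in Algorithm~1 have unique
solutions and $\{x^k\}$ has a nonstationary cluster point.
\end{theorem}

\begin{proof}
Let $\sigma_k$ be the projection of $2\sin(\log(k+1))$ onto $[-1,1]$. Then
$\sum_k(\sigma_{k+1}-\sigma_k)^2<\infty$. Moreover, $\sigma_k=\sigma_{k+1}=1$
infinitely often, and $\sigma_k=-1$ infinitely often. Put $\ell_{-1}=0$ and,
for $k\ge0$,
\[
\ell_k=\frac{\tau\sigma_k+\ell_{k-1}}{1+\tau},\qquad
b_k=\frac{\ell_{k-1}-\ell_k}\tau,\qquad
u_k=2(1+\beta)b_k-2\beta\ell_{k-1}.
\]
Then $b_0=0$, $|\ell_k|\le1$ and $\ell_k-b_k=\sigma_k$. Since
$(1+\tau)b_k=b_{k-1}+\sigma_{k-1}-\sigma_k$ for $k\ge1$, we have
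$\sum_kb_k^2<\infty$. Let $I_0$ be a compact interval containing all $u_k$.

Take $x_1,x_2\in\R$, $x_3=(y,u)\in\R^2$, $Ax=(x_1+x_2+y,\,u)$ and
$h(z)=\frac14(z_1+z_2)^2$. Let
\[
f_1=\delta_{\{0,2\}},\qquad
f_2(t)=\begin{cases}0,&t=0,\\ \beta(2-t),&t\in[\frac32,\frac52],\\ \infty,&\text{otherwise},\end{cases}
\qquad f_3(y,u)=\delta_{\{0,-2\}\times I_0}(y,u)-\frac{u^2}4 .
\]
We will choose iterates with $Ax^k=(0,u_k)$. Then
\[
z^k=(-b_k,\,u_k-b_k),\qquad\lambda^k=\beta\ell_k(1,1)
\]
satisfy the initialization, \eqref{zopt} and the multiplier update. They give
$r^k=b_k(1,1)$ and $\mu^k=\beta\sigma_k(1,1)$.

The subproblem of block $3$ separates in $y$ and $u$. Its $u$-part is
$-\frac14u^2-\beta\sigma_ku+\frac\beta2(u-u_k)^2$. This function is strongly
convex, and its derivative at $u_{k+1}$ is $O(|b_k|+|b_{k+1}|)$. So $u_{k+1}$
minimizes it up to a summable error.

For each of $x_1$, $x_2$ and $y$, the subproblem adds
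$\frac\beta2(\cdot-\omega_i)^2$ to the corresponding function. By \eqref{sub},
$\omega_i$ is the old value of the variable, plus $\sigma_k$, minus the first
component of $s_{i-1}^k$. For $f_2$, the point $0$ is a minimizer when
$|\omega_2|\le1$, and $2$ is a minimizer when $\omega_2=1$. Hence all the
following transitions are exact:
\[
\begin{array}{c|c|c|c}
(x_1^k,x_2^k,y^k)&\sigma_k&(\omega_1,\omega_2,\omega_3)&(x_1^{k+1},x_2^{k+1},y^{k+1})\\ \hline
(0,0,0)&\text{any}&(\sigma_k,\sigma_k,\sigma_k)&(0,0,0)\\
(0,0,0)&1&(1,1,-1)&(0,2,-2)\\
(0,2,-2)&1&(1,1,-1)&(2,0,-2)\\
(2,0,-2)&\text{any}&(\sigma_k+2,\sigma_k,\sigma_k-2)&(2,0,-2)\\
(2,0,-2)&-1&(1,1,-1)&(0,0,0)
\end{array}
\]
Start at $(0,0,0)$ and wait until $\sigma_k=\sigma_{k+1}=1$. Use the second
and third rows, wait until $\sigma_k=-1$, use the last row, and repeat. The
state $(0,2,-2)$ is visited infinitely often. Along these visits
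$\ell_{k-1}\to1$, so $u_k\to-2\beta$.

Apply Lemma~\ref{lem:force} to make blocks $1$ and $3$ exact, with unique
minimizers. To remove the ties in block $2$, append to it a scalar $w$ with
$w^0=1$. Constrain $w$ to equal a new component of $z$ on which $h$ does not
depend. Add to $f_2$ the function
\[
\tfrac\beta2w^2+\delta_{[0,1]}(w)+\dist((x_2,w),\mathcal T_2)^2,\qquad
\mathcal T_2:=\operatorname{cl}\{(x_2^k,2^{-k}):k\ge0\}.
\]
The new component of $z^k$ equals $w^k$, and its multiplier stays zero. Since
$2^{-k-1}$ is the only minimizer of $w^2+(w-2^{-k})^2$, the unique solution of
the subproblem is $(x_2^{k+1},2^{-k-1})$.

Let $x^*$ be the limit of the iterates along the visits to $(0,2,-2)$. Its
second block lies in $\mathcal T_2$, where the squared distance is strictly
differentiable with zero gradient. By \cite[Exercise~10.10]{RW}, the
$x_2$-component of every element of $\partial F(x^*)$ is
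$-\beta+\frac12(-2\beta)=-2\beta$. So $x^*$ is not stationary.
\end{proof}

Inserting blocks with $f_i=\delta_{\{0\}}$ gives such an instance for every
$\N$ with $|\N|\ge3$. Thus the condition $|\N|\le2$ in
Theorem~\ref{thm:cluster} cannot be weakened.

\section{Concluding remarks}\label{sec6}

We have determined the worst-case complexity of the unmodified ADMM for
\eqref{model}, with parameters as in Assumption~\ref{assum}. On a bounded
level set, the method approaches stationarity along a subsequence without any
regularity of the $f_i$. The positions of the nonconvex blocks decide whether
the exponent is $2$ or $4$, and their number decides whether all cluster
points must be stationary. For the model of \cite{YPC}, convexity of $\Psi$ is
needed neither for stationarity of cluster points nor for the $O(\eps^{-2})$
bound. With more blocks, this bound is retained by updating at most two
nonconvex blocks consecutively, or by choosing the first block at random.

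Our results have the following limits. The $O(\eps^{-2})$ bounds concern $R$,
and hence subgradients at points near the iterates. Convergence of the whole
sequence is not claimed. The instances in Section~\ref{sec5} are built for
given $\tau$ and $\beta$ from specially constructed sets. We do not know
whether the exponent $4$ is attained by rank and cardinality constraints in
growing dimension, or whether some deterministic, varying order achieves the
exponent $2$ for arbitrary blocks.

\end{document}
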